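\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\us}{\underline{s}}
\newcommand{\ut}{\underline{t}}
\newcommand{\Gmax}{G_{\mathrm{max}}}
\newcommand{\wmax}{w_{\mathrm{max}}}

\begin{document}

\title{On the Optimality of Random Linear Coding\\ for Caches in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file of $k$ symbols from $\FF_q$ is spread over caches at arbitrary positions in the plane. Every cache holds one symbol, computed from the file by a map that it draws independently from a common distribution. Altman, Avrachenkov and Goseling compared two such distributions, random linear coding and uncoded storage. We compare random linear coding, with the zero combination excluded, against all distributions, including those on nonlinear maps. If the client collects symbols nearest first, this strategy minimizes the expectation of every bounded cost that increases with the distances. If the client may use any set of caches that determines every possible file, it still minimizes the cache miss probability and the expectation of every additive cost, such as energy or waiting time. Earlier optimality results cover linear maps and costs that are sums of functions of single distances. An example shows that our two statements cannot be merged: for a freely choosing client and a suitable cost, a nonlinear strategy is strictly better.
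\end{abstract}

\section{Introduction}
Suppose that a file has to be kept in the caches of wireless base stations, none of which has room for all of it. A client rebuilds the file from several caches and pays more for distant caches than for nearby ones. The caches do not coordinate: each chooses its content at random, and all follow the same rule. We ask which rule is best.

As an example, let the file consist of two bits $x_1,x_2$ and let a cache hold one bit. The caches could choose between $x_1$ and $x_2$. They could also choose among $x_1$, $x_2$ and $x_1+x_2$, with equal or unequal probabilities, or sometimes store a nonlinear function such as $x_1x_2$. For a file of $k$ symbols from $\FF_q$ there are $q^{q^k}$ functions to choose from, of which only $q^k$ are linear. The others include all schemes that cut symbols into smaller pieces and code over a subfield.

This model is due to Altman, Avrachenkov and Goseling~\cite{AAG}. Their main theorem says that random linear coding is at least as good as uncoded storage, for every placement of the caches and every bounded increasing cost. (The zero combination has to be excluded; see Section~\ref{ssec:general}.) Our first result replaces uncoded storage in this theorem by an arbitrary rule. As in~\cite{AAG}, the client collects symbols nearest first, which is the best it can do when the rule is linear.

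Under a nonlinear rule a client may gain by skipping a nearby cache, or by combining partial information from more than $k$ caches. Our second result allows it to use any set of caches that determines the file, whatever the file is. Random linear coding then remains optimal for both specific performance measures of~\cite{AAG}, the cache miss probability and the total retrieval cost. We also show that this does not extend to all increasing costs. The optimality results are exact and hold for every $k$ and every prime power $q$.

Work on geographic caching, such as~\cite{Femto,BG}, optimizes how cache space is divided among files of different popularity. The results closest to ours concern random matrices and DNA storage. Deli\'c and Iveti\'c~\cite{DI} showed that uniform nonzero rows locally maximize the probability that a matrix with i.i.d.\ rows has full rank. Kova\v{c}evi\'c~\cite[Theorem~5.1]{Kov} proved, using Lorentzian polynomials, that uniform sampling from a transitive matroid stochastically maximizes the rank of any fixed number of samples. Gross et al.~\cite{Gross} and Kong et al.~\cite{Kong} showed that uniform nonzero vectors minimize the expected number of draws needed to span $\FF_q^k$. This settled a conjecture from~\cite{BRY} on the coverage depth of the simplex code.

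In our setting, \cite{Kov} gives optimality among \emph{linear} rules for costs that are sums of increasing functions of \emph{single} distances. We go beyond both restrictions. Theorem~\ref{th:general} orders the joint law of all $k$ distances. This is needed, for instance, for the probability that the total energy exceeds a budget, and to our knowledge it is new even for linear rules. Theorems~\ref{th:missing}--\ref{th:miss} treat nonlinear rules with unrestricted decoding, where there is no underlying matroid.

Several of our tools are borrowed. Theorem~\ref{th:general} uses Rao's bound on orthogonal arrays~\cite{Rao} and a weighted form of an inequality of Bollob\'as and Nikiforov~\cite{BN}. Theorem~\ref{th:missing} uses the first-order conditions at an extremal distribution. That technique goes back to Motzkin and Straus~\cite{MS} and was applied to bases of matroids in~\cite{PWW}.

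Section~\ref{sec:model} describes the model. Section~\ref{sec:results} contains the results, and Section~\ref{sec:eval} a numerical example. Section~\ref{sec:disc} discusses the limits of the results. The two longer proofs are in the appendices.

\section{Model and problem statement}\label{sec:model}

\subsection{System}
There are infinitely many caches, of which every disc contains finitely many. We number them so that their distances to the client satisfy $D(1)\le D(2)\le\cdots$. The positions are fixed but otherwise arbitrary. Results for a point process follow by conditioning on the positions.

The file is $M\in\FF_q^k$. Cache $n$ stores $f_n(M)$, where $f_n:\FF_q^k\to\FF_q$ is a map known to the client. A finite set $\cK$ of caches is \emph{complete} if $M\mapsto(f_n(M))_{n\in\cK}$ is injective. A tuple of $j$ maps is \emph{jointly uniform} if it takes every value in $\FF_q^j$ equally often. For linear maps this means linear independence. A set of $k$ caches is complete exactly when its maps are jointly uniform.

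\subsection{Strategies}
\subsubsection{Allocation}
A \emph{strategy} is a probability distribution $\mu$ on the set of all maps $\FF_q^k\to\FF_q$. The maps $f_1,f_2,\dots$ are drawn independently from $\mu$. We call $\mu$ \emph{linear} if it is supported on linear maps. The uncoded strategy is uniform on the $k$ coordinate maps. We write $\mu^*$ for the uniform distribution on the $q^k-1$ nonzero linear maps, and mark its quantities by a star.

\subsubsection{Nearest-first delivery}
The client inspects caches $1,2,\dots$ in turn. It keeps a cache if that cache's map and the maps already kept are jointly uniform. Let $\II=(I_1,\dots,I_k)$ list the caches kept, and let $D(\II)$ list their distances. The numbers $I_j-I_{j-1}$, with $I_0=0$, are called the \emph{gaps}. Put
\begin{equation}\label{eq:theta}
\theta_{m,i}=\frac{1-q^{-i}}{1-q^{-m}},\qquad 1\le i\le m .
\end{equation}
Under $\mu^*$, when $i$ dimensions are missing, the next cache is kept with probability $\theta_{k,i}$. The gaps are then distributed as $(\tau_k,\dots,\tau_1)$, where the $\tau_i$ are independent and geometric on $\NN=\{1,2,\dots\}$ with success probabilities $\theta_{k,i}$.

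\subsubsection{Free delivery}
The client sees all the maps and may use any complete set, of any size.

\subsection{Performance measures}
The words increasing and decreasing are meant in the weak sense. A general cost is a function $G:[0,\infty)^k\to[0,\Gmax]$, increasing in each argument, of the ordered distances $\delta_1\le\dots\le\delta_k$ to the caches used. If nearest-first delivery keeps fewer than $k$ caches, we set $G(D(\II))=\Gmax$. The next two measures are defined for free delivery.

\subsubsection{Energy and waiting time}
A cache at distance $\delta$ costs $w(\delta)\ge0$, where $w$ is increasing and $\wmax=\sup w<\infty$. The client can also fetch the whole file from the origin server at cost $k\wmax$. The expected \emph{additive cost} is
\begin{equation}\label{eq:W}
W(\mu)=\EE\min\Big\{k\wmax,\ \inf_{\cK\text{ complete}}\sum_{n\in\cK}w(D(n))\Big\}.
\end{equation}
The energy and waiting time measures of~\cite{AAG} correspond to $w(\delta)=\min\{\delta,\delta_{\mathrm{max}}\}^a$.

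\subsubsection{Cache miss probability}
For a range $r$, let $F(\mu)$ be the probability that the caches within distance $r$ do not form a complete set.

\section{Results}\label{sec:results}

\subsection{General cost measures}\label{ssec:general}
One might hope to tune the strategy to the cost function or to the geometry. Under nearest-first delivery nothing can be gained in this way.

\begin{theorem}\label{th:general}
For every placement of the caches, every bounded increasing $G$ and every strategy $\mu$, nearest-first delivery satisfies
\begin{equation*}
\EE^*\big[G(D(\II))\big]\le\EE_\mu\big[G(D(\II))\big].
\end{equation*}
If $\mu$ is linear, the inequality persists when the client under $\mu$ chooses a complete set of $k$ caches in any other way.
\end{theorem}

Appendix~\ref{app:general} contains the proof. Taking $\mu$ to be the uncoded strategy gives~\cite[Theorem~1]{AAG}, with one correction. The coefficients in~\cite{AAG} may all be zero, whereas the proof there takes $I_1=1$. The zero map does have to be excluded: if $D(1)<D(2)$ and $G=\mathbf 1\{\delta_1>D(1)\}$, allowing it costs $q^{-k}$, while uncoded storage costs nothing.

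The last sentence of Theorem~\ref{th:general} fails for nonlinear strategies.

\begin{proposition}\label{prop:counter}
Let $q=2$, $k=5$, and let the distances be distinct. There are a strategy $\mu$ and a bounded increasing $G$ such that a client who picks the best complete set of five caches has a strictly smaller expected cost under $\mu$ than under $\mu^*$.
\end{proposition}
\begin{IEEEproof}
Let $G=\mathbf 1\{\delta_2>D(n)\}$. Under $\mu^*$ the cost is $1$ when $f_1=\dots=f_n$, which has probability $31^{1-n}$.

Let $\mu$ be uniform on the maps that take each value $16$ times. Any jointly uniform pair of such maps can be extended by three more to a bijection, and almost surely these three occur at some caches. So the cost is $1$ only if no two of $f_1,\dots,f_n$ are jointly uniform. The sets $\{x\ne0:f_i(x)=f_i(0)\}$ are independent uniform $15$-subsets of a $31$-set, and the condition says that no two of them meet in exactly $7$ points.

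Frankl and Wilson~\cite{FW} proved the following. If $Q$ is a prime power, and no two distinct members of a family of $b$-subsets of a $v$-set have intersection size congruent to $b$ modulo $Q$, then the family has at most $\binom{v}{Q-1}$ members. Take $Q=8$. Our $n$ sets must all lie in a family containing at most a fraction $\binom{31}{7}/\binom{31}{15}<1/100$ of the $15$-subsets. A union bound over these families bounds the expected cost by a constant times $100^{-n}$. This is below $31^{1-n}$ for large $n$.
\end{IEEEproof}

\subsection{Missing symbols}
To handle free delivery we measure what the $n$ nearest caches leave undetermined. Define
\begin{align*}
S_n&=q^{-k}\,\#\{(x,y): f_i(x)=f_i(y)\text{ for all }i\le n\},\\
L_n&=\lceil\log_q S_n\rceil .
\end{align*}
Thus $S_n$ is the number of files consistent with these caches, averaged over the true file. The caches form a complete set exactly when $L_n=0$. If $b$ further caches make the set complete, then no more than $q^b$ files agree on the first $n$ caches, so $b\ge L_n$. For linear maps, $L_n$ equals $k$ minus the rank of $f_1,\dots,f_n$.

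\begin{theorem}\label{th:missing}
For every strategy $\mu$ and every $n\ge0$,
\begin{equation*}
P^*(L_n>0)\le P_\mu(L_n>0),\qquad \EE^*[L_n]\le\EE_\mu[L_n].
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:missing}. We now apply the two inequalities to the two specific measures.

\subsection{Energy and waiting time}
\begin{theorem}\label{th:W}
For every placement, every bounded increasing $w\ge0$ and every strategy $\mu$, we have $W(\mu^*)\le W(\mu)$. The value $W(\mu^*)$ is attained by nearest-first delivery.
\end{theorem}
\begin{IEEEproof}
For $0\le y<\wmax$, let $n_y<\infty$ be the number of caches with $w(D(n))\le y$. Every complete set $\cK$ satisfies
\begin{align*}
\sum_{n\in\cK}w(D(n))&=\int_0^{\wmax}\#\{n\in\cK:n>n_y\}\,dy\\
&\ge\int_0^{\wmax}L_{n_y}\,dy .
\end{align*}
Since $L_n\le k$, the last integral is also at most $k\wmax$. Under $\mu^*$, nearest-first delivery almost surely keeps exactly $L_n$ caches beyond the first $n$, for every $n$, so it achieves equality. Take expectations and apply Theorem~\ref{th:missing}.
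\end{IEEEproof}

\subsection{Cache miss probability}
\begin{theorem}\label{th:miss}
If $n$ caches lie within range, then
\begin{equation*}
\min_\mu F(\mu)=F(\mu^*)=P(\tau_1+\dots+\tau_k>n).
\end{equation*}
If the caches form a homogeneous Poisson process of intensity $\lambda$, and $\Lambda=\lambda\pi r^2/(1-q^{-k})$, then
\begin{equation*}
\min_\mu F(\mu)=1-\sum_{n\ge k}e^{-\Lambda}\frac{\Lambda^n}{n!}\prod_{i=0}^{k-1}(1-q^{i-n}).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
The first statement is the first inequality of Theorem~\ref{th:missing}. By conditioning, $\mu^*$ is also optimal in the Poisson case. Add an independent Poisson number of zero maps, with mean $\Lambda q^{-k}$, to the maps within range. The rank is unchanged, and we now have a Poisson number, with mean $\Lambda$, of independent uniform vectors in $\FF_q^k$. The product is the probability that $n$ such vectors span.
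\end{IEEEproof}

The coordinates of a code are maps on its set of codewords. Hence the coverage depth bound of~\cite{Gross,Kong} extends to nonlinear codes.

\begin{corollary}
Take any code with $q^k$ codewords over $\FF_q$, of any length. Draw coordinates i.i.d.\ until those drawn distinguish all codewords. The number of draws is stochastically at least $\tau_1+\dots+\tau_k$, which is its law for the simplex code with uniform draws.
\end{corollary}

\section{Evaluation}\label{sec:eval}
Table~\ref{tab} gives the miss probability for $q=2$ and $k=3$ with $n$ caches in range. For uncoded storage it equals $(2^n-1)/3^{n-1}$. For uniform coefficients with the zero map allowed it equals $1-\prod_{i=0}^2(1-2^{i-n})$. For $\mu^*$ it equals $(3^n-2)/7^{n-1}$.

The lower bound used in~\cite{AAG} assumes that the $k$ nearest caches always suffice, and would be zero throughout the table. By Theorem~\ref{th:miss}, the last row is the true minimum over all distributions on the $256$ Boolean functions of three bits.

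\begin{table}[t]
\centering
\caption{Cache miss probability for $q=2$, $k=3$}\label{tab}
\begin{tabular}{lccccc}
\hline
$n$ & 3 & 4 & 5 & 6 & 8\\ \hline
Uncoded & 0.778 & 0.556 & 0.383 & 0.259 & 0.117\\
Linear, zero allowed & 0.672 & 0.385 & 0.205 & 0.106 & 0.027\\
$\mu^*$ & 0.510 & 0.230 & 0.100 & 0.043 & 0.008\\ \hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}
We have identified the best i.i.d.\ allocation for all bounded increasing costs under nearest-first delivery, and for additive costs and the miss probability under free delivery. By de Finetti's theorem the same bounds hold whenever the infinite sequence $f_1,f_2,\dots$ is exchangeable. They do not apply to allocations that use the positions of the caches.

Our notion of completeness requires every file to be decodable. A nonlinear map can identify one particular file from a single cache, so success averaged over files is a different problem. We also leave open exactly which costs keep $\mu^*$ optimal under free delivery.

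\appendices

\section{Proof of Theorem~\ref{th:general}}\label{app:general}
A set $B\subseteq\NN^h$ is a \emph{down-set} if it is closed under decreasing coordinates. We show that $\mu^*$ maximizes the probability that the gaps lie in any given down-set.

\begin{lemma}\label{lem:concave}
Let $B\subseteq\NN^h$ be a finite down-set, $h\ge1$, and let $c_1,\dots,c_h\in(0,1]$. For $0\le x\le1$ put
\begin{equation}\label{eq:H}
H(x)=\sum_{t\in B}\prod_{i=1}^h c_ix(1-c_ix)^{t_i-1}.
\end{equation}
Then $y\mapsto H(y^{1/h})$ is increasing and concave on $[0,1]$.
\end{lemma}
\begin{IEEEproof}
Apply the product rule, and collect the terms in which the $i$th factor is differentiated. Fix the coordinates other than $t_i$. Then $t_i$ runs over an interval $\{1,\dots,b\}$, over which the $i$th factor sums to $1-(1-c_ix)^b$. This has derivative $bc_i(1-c_ix)^{b-1}$. Hence $H'(x)/x^{h-1}$ is a nonnegative combination of products of the functions $1-c_lx$, and so it is nonnegative and decreasing. It equals $h$ times the derivative of $H(y^{1/h})$ at $y=x^h$.
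\end{IEEEproof}

For a jointly uniform tuple $\sigma$, let $U(\sigma)$ be the set of maps $g$ for which $(\sigma,g)$ is jointly uniform. If $g\in U(\sigma)$, then $U(\sigma,g)\subseteq U(\sigma)\setminus\{g\}$. The next lemma combines Rao's bound~\cite{Rao} with a weighted form of the inequality in~\cite{BN}. We prove it by the Caro--Wei random ordering argument (see~\cite{AS}).

\begin{lemma}\label{lem:moment}
Let $\sigma$ be a jointly uniform tuple of length $k-m$, where $m\ge2$, and let $\nu$ be a distribution on $U(\sigma)$. Put $p_g=1-\nu(U(\sigma,g))$ and $N=(q^m-1)/(q-1)$. Then
\begin{equation*}
\sum_g\nu(g)(1-p_g)^{m-1}\le(1-1/N)^{m-1}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Call $g,g'\in U(\sigma)$ adjacent if $(\sigma,g,g')$ is jointly uniform. Let $X$ be the set of $q^m$ files on which $\sigma$ takes one fixed value. For each $g$, the real functions $u\circ g$ on $X$ with $\sum_a u(a)=0$ form a space of dimension $q-1$, orthogonal to the constants. Adjacent maps give orthogonal spaces. So a clique has at most $N$ members.

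Draw an infinite i.i.d.\ sequence from $\nu$. Mark a map $g$ in the support if it appears before every other map not adjacent to it. This has probability $\nu(g)/p_g$. The marked maps form a clique, so
\begin{equation}\label{eq:carowei}
\sum_{g:\,\nu(g)>0}\nu(g)/p_g\le N.
\end{equation}

The function $v(p)=p(1-p)^{m-1}$ is concave and increasing on $[0,1/m]$, and decreasing on $[1/m,1]$. Since $N\ge m$, its tangent $a+bp$ at $p=1/N$ lies above it on all of $[0,1]$. In particular $a\ge v(0)=0$. Thus $(1-p_g)^{m-1}\le a/p_g+b$. By~\eqref{eq:carowei}, the sum in the lemma is at most $aN+b=Nv(1/N)$.
\end{IEEEproof}

For a finite down-set $B\subseteq\NN^m$, let $H_B$ be the function~\eqref{eq:H} with $(c_1,\dots,c_m)=(\theta_{m,m},\dots,\theta_{m,1})$.

\begin{lemma}\label{lem:gaps}
Suppose that the client has so far kept a tuple $\sigma$ of length $k-m$, where $m\ge1$. Put $x=\mu(U(\sigma))$. The probability that the remaining $m$ gaps are finite and lie in $B$ is at most $H_B(x)$.
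\end{lemma}
\begin{IEEEproof}
If $x=0$, both sides vanish. Otherwise the next gap is geometric with success probability $x=\theta_{m,m}x$, which settles $m=1$.

Let $m\ge2$. The next map kept, $g$, has law $\nu=\mu(\cdot\mid U(\sigma))$. The gap, the map $g$ and the maps at later caches are independent. Moreover $\mu(U(\sigma,g))=x(1-p_g)$. Let $B_t=\{t':(t,t')\in B\}$, a down-set in $\NN^{m-1}$. By induction, the probability is at most
\begin{equation*}
\sum_{t\ge1}x(1-x)^{t-1}\sum_g\nu(g)H_{B_t}\big(x(1-p_g)\big).
\end{equation*}
By Lemma~\ref{lem:concave} with $h=m-1$, Jensen's inequality and Lemma~\ref{lem:moment}, the inner sum is at most $H_{B_t}(x(1-1/N))$. Finally $(1-1/N)\theta_{m-1,i}=\theta_{m,i}$, so the resulting bound is $H_B(x)$.
\end{IEEEproof}

Apply Lemma~\ref{lem:gaps} to the empty tuple. Under $\mu$, the gaps lie in $B$ with probability at most $H_B(1)$, which is the probability under $\mu^*$. This extends to infinite down-sets by intersecting with growing boxes. For $0\le y<\Gmax$, the event $G(D(\II))\le y$ says that the gaps are finite and lie in a certain down-set. Integrating the complementary probabilities over $y$ proves the inequality.

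Now let $\mu$ be linear, and let $i_1<\dots<i_k$ be any complete set. The first $i_j$ maps have rank at least $j$, so $I_j\le i_j$ for all $j$. This proves the last sentence of the theorem.

\section{Proof of Theorem~\ref{th:missing}}\label{app:missing}
Under a nonlinear strategy $S_n$ need not be a power of $q$. We therefore construct a lower bound that is defined for all intermediate values, and prove it by induction on $n$, starting from an arbitrary partition of the files.

\subsection{Partitions}
For a partition $\Pi$ of $\FF_q^k$, put $s(\Pi)=q^{-k}\sum_{X\in\Pi}|X|^2$. Let $\Pi_f$ be the refinement of $\Pi$ by the values of $f$. Refining the one-block partition by $f_1,\dots,f_n$ gives the value $S_n$. A map splits each block into at most $q$ parts, so by Cauchy--Schwarz
\begin{equation}\label{eq:step}
s(\Pi)/q\le s(\Pi_f)\le s(\Pi).
\end{equation}

Let $s=s(\Pi)>1$. There are $q^k(s-1)$ ordered pairs $\omega$ of distinct files that share a block. Write $\langle\cdot\rangle$ for the average over these pairs. The map $f$ separates the fraction
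\begin{equation*}
\alpha_f=\frac{s-s(\Pi_f)}{s-1}
\end{equation*}
of them. Let $d_\omega$ be the probability that a map drawn from $\mu$ separates $\omega$, and put
\begin{equation*}
d(\Pi,\mu)=\langle d_\omega\rangle=\sum_f\mu(f)\alpha_f .
\end{equation*}
The next lemma is a counterpart of the Cauchy--Schwarz step in~\cite[Lemma~IV.2]{Gross}.

\begin{lemma}\label{lem:select}
If $s(\Pi)>q$, then some $f$ with $\mu(f)>0$ satisfies $d(\Pi_f,\mu)\le d(\Pi,\mu)$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:step}, $\alpha_f<1$ for all $f$. We have
\begin{equation*}
(1-\alpha_f)\,d(\Pi_f,\mu)=\langle d_\omega\mathbf 1\{f\text{ does not separate }\omega\}\rangle .
\end{equation*}
Therefore
\begin{multline*}
\sum_f\mu(f)(1-\alpha_f)\big[d(\Pi_f,\mu)-d(\Pi,\mu)\big]\\
=\langle d_\omega(1-d_\omega)\rangle-\langle d_\omega\rangle(1-\langle d_\omega\rangle).
\end{multline*}
The right side is $\langle d_\omega\rangle^2-\langle d_\omega^2\rangle\le0$.
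\end{IEEEproof}

\subsection{A difference operator}
A number $s\in(q^{j-1},q^j]$, $1\le j\le k$, has \emph{level} $j$. Its \emph{chain} is $\{1,q,\dots,q^{j-1},s\}$. We write
\begin{equation*}
\us=q^{j-1},\qquad \rho(s)=\frac{s-1}{s-\us}\ge1 .
\end{equation*}
The function $\rho$ equals $1$ on level $1$ and is decreasing on each level. The values $\rho(q^j)=(1-q^{-j})/(1-q^{-1})$ increase strictly with $j$.

For $\psi:[1,q^k]\to\mathbb R$, define $(\cA\psi)(1)=0$ and, for $s>1$,
\begin{equation*}
\beta_s(\psi)=\frac{\psi(s)-\psi(\us)}{s-\us},\qquad(\cA\psi)(s)=(s-1)\beta_s(\psi).
\end{equation*}
For $s>q$ and $s/q\le t\le s$, define
\begin{align*}
\gamma_s(\psi)&=\beta_{\us}(\psi)-\beta_s(\psi),\\
\Delta_{s,t}(\psi)&=\psi(t)-\psi(s)+(s-t)\beta_s(\psi).
\end{align*}
On level $1$ we set $\gamma_s=0$.

On the chain of $s$, the operator $\cA$ is a triangular matrix. Its eigenvalues $0,\rho(q),\dots,\rho(q^{j-1}),\rho(s)$ are strictly increasing. So $(p(\cA)\psi)(s)$ is defined, by diagonalization, for every function $p$ on $[0,\infty)$. It is a fixed linear combination of the values of $p$ at these eigenvalues.

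The operator $\cA$ annihilates constants and fixes the function $x\mapsto x-1$. Hence, if $\psi$ is affine on a chain, then on that chain
\begin{equation}\label{eq:affine}
(p(\cA)\psi)(x)=p(0)\psi(1)+p(1)\big(\psi(x)-\psi(1)\big).
\end{equation}

\begin{lemma}\label{lem:relations}
For $s>q$ and $s/q\le t\le s$ there is $c\ge0$ such that, for all $\psi$,
\begin{align}
\beta_s(\cA\psi)&=\beta_s(\psi)-(\rho(s)-1)\gamma_s(\psi),\label{eq:rb}\\
\gamma_s(\cA\psi)&=\rho(s)\gamma_s(\psi)-(\rho(\us)-1)\gamma_{\us}(\psi),\label{eq:rg}\\
\Delta_{s,t}(\cA\psi)&=\rho(t)\Delta_{s,t}(\psi)-c\,\gamma_s(\psi).\label{eq:rd}
\end{align}
\end{lemma}
\begin{IEEEproof}
We omit the argument $\psi$. By definition, $\beta_s(\cA\psi)=\rho(s)\beta_s-(\rho(s)-1)\beta_{\us}$, which is~\eqref{eq:rb}. Equation~\eqref{eq:rb} also holds on level $1$. Subtracting its instance at $s$ from its instance at $\us$ gives~\eqref{eq:rg}.

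The level of $t$ is that of $s$ or one less. In both cases
\begin{align*}
\Delta_{s,t}&=(t-\ut)(\beta_t-\beta_s)-(\us-\ut)\gamma_s,\\
\Delta_{s,t}(\cA\psi)&=(t-1)(\beta_t-\beta_s)-(s-t)(\rho(s)-1)\gamma_s,
\end{align*}
where the second line uses~\eqref{eq:rb}. This gives~\eqref{eq:rd} with
\begin{equation*}
c=(s-t)(\rho(s)-1)-\rho(t)(\us-\ut).
\end{equation*}
If $t>\us$, then $\ut=\us$ and $c\ge0$. If $t\le\us$, the expression simplifies to $c=(\us-t)(\rho(s)-\rho(t))$. In that case $t$ and $s/q$ have the same level, so $\rho(t)\le\rho(s/q)=(s-q)/(s-\us)\le\rho(s)$.
\end{IEEEproof}

For $n\ge1$ and $0\le d\le1$, put $\varphi_{n,d}(z)=\max\{1-dz,0\}^n$.

\begin{lemma}\label{lem:positive}
Let $s$ have level $j$, and let $1\le m<j$ with $j-m\le n$. Let $\psi$ be affine on $\{1,q,\dots,q^m\}$, and put $\Psi=\varphi_{n,d}(\cA)\psi$.

(a) Suppose that $\gamma_x(\psi)\ge0$ for all $x>q^m$ in the chain of $s$. Let $E$ be $\beta_s$, or $\Delta_{s,t}$ with $s/q\le t\le s$. If $E(\psi)\ge0$, then $E(\Psi)\ge0$.

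(b) If $\psi(1)\ge0$ and $\psi$ vanishes on $[q^m,q^k]$, then $\Psi(s)\ge0$.
\end{lemma}
\begin{IEEEproof}
Choose an interval $[0,Z]$ containing the eigenvalues on the chain of $s$ and, if needed, on that of $t$. For $l\le n-1$, the function $(-1)^l\varphi_{n,d}^{(l)}$ is a nonnegative multiple of $\varphi_{n-l,d}$. Also $\varphi_{1,d}$ is decreasing and convex. So the $l$th forward differences of $\varphi_{n,d}$, multiplied by $(-1)^l$, are nonnegative for all $l\le n+1$.

The Bernstein polynomials of $\varphi_{n,d}$ on $[0,Z]$ converge to it. Their $l$th derivatives are nonnegative combinations of its $l$th forward differences~\cite{Lorentz}. We may therefore replace $\varphi_{n,d}$ by a polynomial $p_0$ with $(-1)^lp_0^{(l)}\ge0$ on $[0,Z]$ for $0\le l\le n+1$.

Suppose that linear functionals $E_0,\dots,E_h$ satisfy
\begin{equation}\label{eq:ladder}
E_i\circ\cA=z_iE_i-c_iE_{i+1},\qquad 0\le i<h,
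\end{equation}
with $z_i\in[0,Z]$ and $c_i\ge0$. Define polynomials
\begin{equation*}
p_{i+1}(z)=\frac{p_i(z_i)-p_i(z)}{z-z_i}=-\int_0^1p_i'\big(z_i+u(z-z_i)\big)du .
\end{equation*}
The integral shows that $(-1)^lp_i^{(l)}\ge0$ on $[0,Z]$ whenever $i+l\le n+1$. Since $p_i(\cA)=p_i(z_i)+(z_i-\cA)p_{i+1}(\cA)$, repeated use of~\eqref{eq:ladder} gives
\begin{multline}\label{eq:newton}
E_0(p_0(\cA)\psi)=\sum_{i<h}c_0\cdots c_{i-1}\,p_i(z_i)E_i(\psi)\\
+c_0\cdots c_{h-1}\,E_h(p_h(\cA)\psi).
\end{multline}

For (a), take the functionals $E,\gamma_s,\gamma_{q^{j-1}},\dots,\gamma_{q^m}$, so that $h=j-m+1\le n+1$. Lemma~\ref{lem:relations} gives~\eqref{eq:ladder}. Every term of the sum in~\eqref{eq:newton} is nonnegative. The last term vanishes, because $p_h(\cA)\psi$ is affine on $\{1,q,\dots,q^m\}$ by~\eqref{eq:affine}.

For (b), take the evaluations at $s,q^{j-1},\dots,q^m$, so that $h=j-m\le n$. Here~\eqref{eq:ladder} is the definition of $\cA$. The sum in~\eqref{eq:newton} vanishes. By~\eqref{eq:affine}, $E_h(p_h(\cA)\psi)=(p_h(0)-p_h(1))\psi(1)$. This is nonnegative because $p_h$ is decreasing.
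\end{IEEEproof}

\subsection{The lower bound}
Call $\phi:[1,q^k]\to\mathbb R$ \emph{admissible} if it is increasing and $\gamma_s(\phi)\ge0$, $\Delta_{s,t}(\phi)\ge0$ whenever $s>q$ and $s/q\le t\le s$. Fix such a $\phi$, and put
\begin{equation*}
\bar\phi(s)=\phi\big(q^{\lceil\log_qs\rceil}\big)\ge\phi(s).
\end{equation*}
Let $J_n(\Pi,\mu)=\EE[\bar\phi(s(\Pi'))]$, where $\Pi'$ is the refinement of $\Pi$ by $n$ independent maps drawn from $\mu$.

For $1\le m\le k$, let $\ell_m$ be the affine function that agrees with $\phi$ at $q^{m-1}$ and $q^m$. Let $\phi_m$ equal $\ell_m$ on $[1,q^{m-1}]$ and $\phi$ on $[q^{m-1},q^k]$. For $s$ of level $j$ and $n\ge1$, define
\begin{equation}\label{eq:C}
\begin{gathered}
C_n(s,d)=\big(\varphi_{n,d}(\cA)\phi_m\big)(s),\\
\text{where } m=\max\{1,j-n+1\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:main}
If $n\ge1$, $s=s(\Pi)>1$ and $d(\Pi,\mu)\le d\le1$, then $J_n(\Pi,\mu)\ge C_n(s,d)$.
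\end{lemma}
\begin{IEEEproof}
We use induction on $n$, for all $\Pi$, $\mu$ and $d$ at once. Let $j$ be the level of $s$.

\emph{Case $j=1$.} By~\eqref{eq:affine},
\begin{equation*}
C_n(s,d)=\phi(1)+(1-d)^n(\phi(s)-\phi(1)).
\end{equation*}
Some pair $\omega$ has $d_\omega\le d$. With probability at least $(1-d)^n$ it is never separated, and then $\bar\phi(s(\Pi'))=\phi(q)\ge\phi(s)$. In every case the value is at least $\phi(1)$.

\emph{Case $j\ge2$, $n=1$.} Here $m=j$. We claim that $C_1(s,d)=\ell(s-d(s-1))$ for an increasing affine function $\ell$ with $\ell\le\bar\phi$ on $[s/q,s]$. The result then follows from~\eqref{eq:step} and $\EE[s(\Pi_f)]\ge s-d(s-1)$.

If $d\rho(s)\le1$, then $\varphi_{1,d}(\cA)=1-d\cA$ on the chain of $s$. Take $\ell(t)=\phi(s)-(s-t)\beta_s(\phi)$. It lies below $\phi$ on $[s/q,s]$ because $\Delta_{s,t}(\phi)\ge0$.

Suppose that $d\rho(s)>1$. On the chain, $\phi_j-\ell_j$ is supported at $s$. It thus lies in the eigenspace of $\rho(s)$, which $\varphi_{1,d}(\cA)$ annihilates. By~\eqref{eq:affine} we can take $\ell=\ell_j$. This function is at most $\phi(q^j)$ on level $j$ and at most $\phi(q^{j-1})$ on level $j-1$, as required.

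\emph{Case $j\ge2$, $n\ge2$.} With $m$ as in~\eqref{eq:C}, we have $m<j$ and $j-m\le n-1$. Put $\Psi_d=\varphi_{n-1,d}(\cA)\phi_m$. The function $\phi_m$ is affine on $\{1,q,\dots,q^m\}$. It agrees with $\phi$ at every point used by $\beta_s$, by $\Delta_{s,t}$, or by $\gamma_x$ with $x>q^m$. So Lemma~\ref{lem:positive}(a) gives
\begin{equation}\label{eq:signs}
\beta_s(\Psi_d)\ge0,\qquad\Delta_{s,t}(\Psi_d)\ge0\quad(s/q\le t\le s).
\end{equation}

For the same $t$ we also have
\begin{equation}\label{eq:cutoff}
C_{n-1}(t,d)\ge\Psi_d(t).
\end{equation}
Indeed, the index that~\eqref{eq:C} prescribes for $C_{n-1}(t,d)$ is $m$ or $m+1$. In the first case~\eqref{eq:cutoff} is an equality. In the second case $t$ has level $j$. The function $\phi_{m+1}-\phi_m$ vanishes on $[q^m,q^k]$ and equals $\gamma_{q^{m+1}}(\phi)(q^m-x)$ at $x=1,q,\dots,q^m$. So~\eqref{eq:cutoff} follows from Lemma~\ref{lem:positive}(b), applied at $t$.

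Since $n\ge2$, we have $\varphi_{n,d}(z)=(1-dz)\varphi_{n-1,d}(z)$ and $\partial_d\varphi_{n,d}(z)=-nz\varphi_{n-1,d}(z)$. Hence $C_n(s,\cdot)$ is continuously differentiable, and
\begin{align}
C_n(s,d)&=\Psi_d(s)-d(s-1)\beta_s(\Psi_d),\label{eq:value}\\
\partial_dC_n(s,d)&=-n(s-1)\beta_s(\Psi_d)\le0.\label{eq:deriv}
\end{align}
It therefore suffices to show that
\begin{equation*}
R(\mu)=J_n(\Pi,\mu)-C_n\big(s,d(\Pi,\mu)\big)
\end{equation*}
is nonnegative for every strategy $\mu$.

The strategies form a compact simplex. Let $\mu$ minimize $R$, and put $d=d(\Pi,\mu)$. Choose $f$ as in Lemma~\ref{lem:select}, and put $t=s(\Pi_f)$. Let $e_f$ be the point mass at $f$. Since $\mu(f)>0$, the measure $\mu+\varepsilon(e_f-\mu)$ is a strategy for small $\varepsilon$ of either sign. So the derivative of $R$ in this direction is zero. Now $J_n$ is the expectation of a symmetric function of $n$ independent maps, and $d(\Pi,\cdot)$ is linear. With~\eqref{eq:deriv}, the vanishing of the derivative reads
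\begin{equation*}
J_{n-1}(\Pi_f,\mu)-J_n(\Pi,\mu)=-(\alpha_f-d)(s-1)\beta_s(\Psi_d).
\end{equation*}
Combine this with~\eqref{eq:value} and $\alpha_f(s-1)=s-t$ to get
\begin{align*}
R(\mu)&=J_{n-1}(\Pi_f,\mu)-\Psi_d(s)+(s-t)\beta_s(\Psi_d)\\
&=J_{n-1}(\Pi_f,\mu)-\Psi_d(t)+\Delta_{s,t}(\Psi_d).
\end{align*}
We have $t\ge s/q>1$ and $d(\Pi_f,\mu)\le d$. So the induction hypothesis gives $J_{n-1}(\Pi_f,\mu)\ge C_{n-1}(t,d)$. By~\eqref{eq:signs} and~\eqref{eq:cutoff}, $R(\mu)\ge0$.
\end{IEEEproof}

\subsection{Comparison with random linear coding}
The theorem is trivial for $n=0$, so let $n\ge1$. Let $\Pi$ be the one-block partition, for which $s=q^k$. By~\eqref{eq:step}, every strategy has $d(\Pi,\mu)\le d^*$, where $d^*=1/\rho(q^k)$.

On the chain of $q^k$ all eigenvalues are at most $1/d^*$, so $\varphi_{n,d^*}(\cA)=(1-d^*\cA)^n$. The matrix $1-d^*\cA$ is stochastic. It moves $q^i$ to $q^{i-1}$ with probability $d^*\rho(q^i)=\theta_{k,i}$, and otherwise stays put. It is thus the transition matrix of $S_0,S_1,\dots$ under $\mu^*$. With $m=\max\{1,k-n+1\}$ we have $S_n\ge q^{m-1}$, so $\phi_m(S_n)=\phi(S_n)$. Hence $C_n(q^k,d^*)=\EE^*[\phi(S_n)]$, and Lemma~\ref{lem:main} gives
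\begin{equation}\label{eq:final}
\EE_\mu\big[\phi(q^{L_n})\big]\ge\EE^*\big[\phi(q^{L_n})\big]
\end{equation}
for every admissible $\phi$.

First take $\phi(s)=\mathbf 1\{s>1\}$. For $s>q$ we have $\beta_s=0$, $\gamma_s\ge0$ and $\Delta_{s,t}=0$. So $\phi$ is admissible, and~\eqref{eq:final} is the first inequality of the theorem.

Next take $\phi(1)=0$ and, for $s$ of level $j$,
\begin{equation*}
\phi(s)=j-1+\frac{1-\us/s}{1-1/q}.
\end{equation*}
This function is continuous, increasing, and concave on each level. It satisfies $\phi(q^j)=j$, and $\phi(s/q)=\phi(s)-1$ for $s\ge q$. We have $\beta_s=1/(s-s/q)$, so $\gamma_s\ge0$. The function $t\mapsto\Delta_{s,t}(\phi)$ vanishes at $s/q$, $\us$ and $s$. It is concave between consecutive ones of these points, and hence nonnegative. So $\phi$ is admissible, and~\eqref{eq:final} is the second inequality of the theorem.

\end{document}
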